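# Exact limits of covariance estimation for inhomogeneous spatial point processes with finitely many integrable cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far kernel estimators of the covariance of two empirical functionals can be improved when the intensity is parametric and only cumulants up to order $m\ge4$ are controlled. Each estimator is assigned two maximal mean squared errors. One is taken over a class of polynomially decaying pair correlations, and the other over processes that agree with a Poisson process up to order $m$. For slowly varying intensity and test functions, we find the optimal trade-off between the two, with exact constants, at diverging bandwidths of smaller order than the minimax bandwidth and above the parametric error level. For $m\le7$, a kernel estimator with deterministic bandwidth attains it. This estimator also attains the minimax constant locally around the Poisson pair correlation. For $m\ge8$, an explicit nonlinear shrinkage is optimal. The trade-off persists, up to constants, for arbitrary intensities and test functions bounded above and below by positive constants. In that setting, a uniformly consistent estimator can have the parametric rate on the Poisson-like processes if and only if $m\ge8$.

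*Keywords:* Point processes; Covariance estimation; Minimax constant; Bandwidth selection; Moment problem

## 1. Introduction

Standard errors for a fitted intensity rest on the covariance between sums

$$\sum_{u\in\mathbf X\cap W_n}f(u)\qquad\text{and}\qquad\sum_{u\in\mathbf X\cap W_n}h(u),$$

where the point process $\mathbf X$ is observed in a window $W_n\subset\mathbb R^d$ of volume $n$. Extending Heinrich and Prokešová (2010), Coeurjolly and Guan (2014) proposed a kernel estimator of this covariance that needs no model for the interaction between points. They proved its mean squared consistency. A long bandwidth protects against slowly decaying correlations, but is wasteful when there are none. One may therefore hope to gain by choosing the bandwidth from the data, or by abandoning kernels.

The closest lower bound we know is due to Mastrilli (2025). For stationary processes with integrable cumulants up to order four, he shows that an $\alpha$-Hölder structure factor cannot be estimated with squared error of smaller order than $n^{-2\alpha/(2\alpha+d)}$, and he attains this order for $\alpha\le2$. That bound gives neither the constant nor the price of not knowing $\alpha$. Gaussian models suggest that nonlinear estimators should improve the constant (Sacks and Strawderman, 1982), and that the price should be logarithmic (Lepski, 1990; Brown and Low, 1996).

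Under cumulant assumptions alone, both suggestions fail. Up to order seven, no procedure improves on the pair of maximal risks of a suitably weighted kernel estimator with deterministic bandwidth. From order eight on, some adaptation is possible, but its price is a power of $n$. Theorem 1 gives exact constants for slowly varying covariates. Theorem 2 gives the orders for arbitrary bounded covariates and test functions bounded away from zero, and includes stationary processes.

The main work is to realize a one-dimensional moment problem by point processes, with asymptotically no loss of information and with all cumulant densities of orders $3,\dots,m$ equal to zero. Several ingredients have earlier sources:

- the hardest one-dimensional subproblem (Donoho and Liu, 1991; Low, 1995);
- least favourable distributions with few atoms (Hodges and Lehmann, 1950);
- cell counts that imitate Poisson moments (Baddeley and Silverman, 1984);
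- the maximal mass in a moment problem (Akhiezer, 1965), applied to limited independence by Benjamini et al. (2012).

Section 2 defines the classes and risks. Section 3 presents the estimator and the results, and Section 4 illustrates them and discusses their scope. The proofs are in the Appendix.

## 2. Background and notation

Let $W\subset\mathbb R^d$ be compact with volume one, and put $W_n=n^{1/d}W$. The intensity $\rho(u;\theta)$ and the functions $f(u;\theta)$, $h(u;\theta)$ are measurable in $u$ and may depend on $n$. The parameter ranges over a closed ball $\Theta\subset\mathbb R^p$. We omit it from the notation when it equals the true value $\theta^\star$.

The factorial cumulant densities $Q_j$ are defined from the product densities $\rho_j$ by

$$\rho_j(u_1,\dots,u_j)=\sum_{\mathcal I}\prod_{I\in\mathcal I}Q_{|I|}(u_i:i\in I),$$

where $\mathcal I$ runs over the partitions of $\{1,\dots,j\}$. We consider second-order intensity reweighted stationary processes, so that $Q_2(u,v)=\rho(u)\rho(v)\{g(v-u)-1\}$.

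Fix $m\ge4$, $\alpha,M,\delta>0$ and $B\ge0$, and put

$$\kappa=\lfloor m/4\rfloor .$$

Let $\mathcal P$ be the class of such processes with intensity $\rho$ and

$$\int\|z\|^\alpha|g(z)-1|\,dz\le M,\qquad\int|g-1|\le\delta,\qquad\sup_{u_1}\int|Q_j|\,du_2\cdots du_j\le B\quad(3\le j\le m).$$

Cumulant conditions of this type are standard (e.g. Guan and Loh, 2007). Let $\mathcal P_0\subset\mathcal P$ consist of the processes with $Q_2=\dots=Q_m=0$. Their product densities are those of a Poisson process up to order $m$.

With integrals over $W_n\cap(W_n-z)$ and all functions evaluated at $\theta$, define

$$J_n(z;\theta)=\frac1n\int\rho(u)\rho(u+z)\,du,$$

$$K_n(z;\theta)=\frac1{2n}\int\{f(u)h(u+z)+h(u)f(u+z)\}\rho(u)\rho(u+z)\,du .$$

Write $J=J_n(0)$, $K=K_n(0)$ and $c_n^0(\theta)=n^{-1}\int_{W_n}fh\rho$. By the Campbell formulas, the target is

$$c_n=\frac1n\operatorname{Cov}\Big(\sum_{\mathbf X\cap W_n}f,\sum_{\mathbf X\cap W_n}h\Big)=c_n^0+\int K_n(z)\{g(z)-1\}\,dz.\tag{1}$$

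For any measurable function $T_n$ of $\mathbf X\cap W_n$, put

$$R(T_n)=\sup_{\mathcal P}\mathrm E(T_n-c_n)^2,\qquad R_0(T_n)=\sup_{\mathcal P_0}\mathrm E(T_n-c_n)^2 .$$

## 3. The estimator and its optimality

### 3.1. Assumptions

**[H1]** We have $0<\rho_-\le\rho(u;\theta)\le\rho_+$. The functions $\rho,f,h$ are $p+1$ times continuously differentiable in $\theta$. They and these derivatives are bounded uniformly in $u,\theta,n$.

**[H2]** An estimator $\hat\theta\in\Theta$ satisfies $\sup_{\mathcal P}\mathrm E\|\hat\theta-\theta^\star\|^{4\kappa}=O(n^{-2\kappa})$.

**[H3]** At $\theta^\star$, $(\rho,f,h)(u)=(\rho_0,f_0,h_0)(u/n^{1/d})$ for fixed Lipschitz functions, and $K=\int_Wf_0h_0\rho_0^2\ne0$.

**[H3′]** At $\theta^\star$, $f$ and $h$ are bounded below by a positive constant.

We use [H3] for exact constants and [H3′] for orders. The lower bounds do not need [H2], and they allow $T_n$ to depend on $\theta^\star$.

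Assumption [H2] holds for the Poisson likelihood estimator in a log-linear model with bounded covariates and uniformly nonsingular normalized Gram matrix. Indeed, strong concavity bounds its error by $C/n$ times the norm of the score, whose cumulants up to order $m$ are $O(n)$.

### 3.2. The estimator

We use the radial version $k(z)=(1-\|z\|^\alpha)_+$ of a kernel of Parzen (1957), and write $\|k\|^2=\int k^2$. For a symmetric function $A$ on $W_n^2$, let

$$U_\theta(A)=\sum_{u,v\in\mathbf X\cap W_n}^{\ne}A(u,v)-2\sum_{u\in\mathbf X\cap W_n}\int_{W_n}A(u,v)\rho(v;\theta)\,dv+\iint_{W_n^2}A(u,v)\rho(u;\theta)\rho(v;\theta)\,du\,dv .$$

For a deterministic bandwidth $L=L_n$, set

$$A_\theta(u,v)=k\Big(\frac{v-u}L\Big)\frac{K_n(v-u;\theta)}{J_n(v-u;\theta)},\qquad Y_n(\theta)=\frac{U_\theta(A_\theta)}n .$$

Define a bias level, a variance level and a threshold by

$$b_n=|K|ML^{-\alpha},\qquad\sigma_n^2=\frac{2\|k\|^2K^2L^d}{Jn},\qquad s_n=\frac{2\alpha}d\,b_n .$$

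The sum $b_n^2+\sigma_n^2$ is smallest at $L_n^\star=\{\alpha M^2Jn/(d\|k\|^2)\}^{1/(2\alpha+d)}$.

Let $z_\kappa$ be the largest zero of the monic Hermite polynomial $\mathrm{He}_\kappa$ associated with $N(0,1)$. Put

$$\Phi(y)=\operatorname{sign}(y)\int_0^{(|y|-z_\kappa\sigma_n)_+}\min\{1,(r/s_n)^{\kappa-1}\}\,dr .$$

Let $\hat\Phi$ be this function with $K,J$ evaluated at $\hat\theta$, and let it be the identity if the estimate of $K$ vanishes. Our estimator is

$$\hat c_n=c_n^0(\hat\theta)+\hat\Phi\{Y_n(\hat\theta)\},$$

truncated to a fixed bounded interval containing all values of $c_n$ on $\mathcal P$. For $m\le7$, $\hat\Phi$ is the identity and $\hat c_n$ is an ordinary kernel estimator.

### 3.3. Exact constants

Put

$$r_{0,n}=\frac{\kappa!\,\sigma_n^{2\kappa}}{\kappa^2s_n^{2\kappa-2}},\qquad r_{1,n}=\Big\{b_n+\Big(1-\frac1\kappa\Big)s_n\Big\}^2+\sigma_n^2 .$$

For $m\le7$, these reduce to $\sigma_n^2$ and $b_n^2+\sigma_n^2$.

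**Theorem 1.** *Assume [H1]–[H3] and $L_n\to\infty$. Suppose that $L_n\le L_n^\star$ if $m\le7$, and that $L_n=o(L_n^\star)$ if $m\ge8$.*

*(i) Every sequence of estimators with $R_0(T_n)\le(1+o(1))r_{0,n}$ satisfies $R(T_n)\ge(1-o(1))r_{1,n}$.*

*(ii) If $nr_{0,n}\to\infty$, which is automatic for $m\le7$, then*

$$R_0(\hat c_n)\le(1+o(1))r_{0,n},\qquad R(\hat c_n)\le(1+o(1))\big[r_{1,n}+\{(1+\rho_+\delta)^2-1\}\sigma_n^2\big].$$

*In particular, $R(\hat c_n)\sim r_{1,n}$ when $L_n=o(L_n^\star)$.*

*(iii) If $m\le7$, all limit points of $n^{2\alpha/(2\alpha+d)}\inf_{T_n}R(T_n)$ lie in $[C_\star,(1+\rho_+\delta)^2C_\star]$, where*

$$C_\star=\Big(1+\frac{2\alpha}d\Big)K^2M^2\Big(\frac{d\|k\|^2}{\alpha M^2J}\Big)^{2\alpha/(2\alpha+d)} .$$

Thus $C_\star$ is the exact minimax constant as $\delta\to0$. The value $B=0$ is allowed, so the lower bounds hold even if $Q_3,\dots,Q_m$ are known to vanish.

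### 3.4. Arbitrary covariates

**Theorem 2.** *Assume [H1], [H2] and [H3′].*

*(i) There is $c>0$ such that, for all $0\le w_n=o(n^\kappa)$, all $T_n$ and all large $n$,*

$$R(T_n)+w_nR_0(T_n)\ge c\,\big\{(1+w_n)^{1/\kappa}/n\big\}^{2\alpha/(2\alpha+d)}.\tag{2}$$

*This remains true if both suprema are restricted to independent thinnings of stationary processes.*

*(ii) Let $L_n\to\infty$ with $L_n=O(L_n^\star)$. Then $R_0(\hat c_n)=O(r_{0,n}+1/n)$ and $R(\hat c_n)=O(L_n^{-2\alpha})$. Every $T_n$ with $R_0(T_n)=O(r_{0,n})$ has $\liminf L_n^{2\alpha}R(T_n)>0$.*

**Corollary 3.** *Assume [H1], [H3′], and [H2] on each class considered.*

*(a) Among estimators with $R_0(T_n)=O(1/n)$, the smallest possible order of $R(T_n)$ is*

$$n^{-2\alpha(\kappa-1)/\{2\alpha(\kappa-1)+d\kappa\}} .$$

*Such an estimator can have $R(T_n)\to0$ if and only if $m\ge8$.*

*(b) Let $m\le7$, fix $\delta$ and $B$, and suppose that $R(T_n)\to0$ for one pair $(\alpha,M)$. Let $\tilde c_n$ be the kernel estimator with $k=\mathbf 1\{\|z\|\le1\}$ and the deterministic bandwidth $\{nR_0(T_n)\}^{1/d}$. Then $R(\tilde c_n)=O(R(T_n))$ for every pair $(\alpha,M)$.*

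## 4. Illustration and scope

For $d=\alpha=2$, we get $C_\star=3K^2M^2\{\pi/(3M^2J)\}^{2/3}$, and the unconstrained minimax order is $n^{-2/3}$. Requiring the parametric rate on $\mathcal P_0$ changes it as follows.

| Cumulant order $m$ | 4–7 | 8–11 | 12–15 | 16–19 |
|---|---|---|---|---|
| Best order of $R$ | $1$ | $n^{-1/2}$ | $n^{-4/7}$ | $n^{-3/5}$ |

The weights $K_n/J_n$ matter. The natural pair weights $\{f(u)h(v)+h(u)f(v)\}/2$ give $Y_n(\theta^\star)$ the same expectation. Under [H3], however, formula (A.8) shows that they multiply its asymptotic variance on $\mathcal P_0$ by

$$JK^{-2}\int_Wf_0^2h_0^2\rho_0^2 .$$

This factor exceeds one unless $f_0h_0$ is constant almost everywhere on $W$.

The results concern maximal mean squared error. The least favourable processes depend on $n$, and we impose no mixing condition on them. There is therefore no conflict with guarantees in probability for bandwidth rules such as that of Politis (2003). We do not determine the exact constant when $m\ge8$ and $L_n\asymp L_n^\star$.

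## Appendix. Proofs

Moments include the total mass as the moment of order zero. We use the following classical fact. The $j$-point Gauss rule for a law with a density and finite moments has positive weights and is exact up to degree $2j-1$. For $N(0,1)$, it underestimates the moment of order $2j$ by $\mathrm E\,\mathrm{He}_j^2=j!$, because $\mathrm{He}_j$ vanishes at its nodes. Fourier transforms use the character $e^{-2\pi\mathrm i\omega\cdot z}$.

### A.1. Three lemmas

**Lemma A.1.** *Fix integers $D,q\ge1$. Every array sufficiently close to the moments of $N(0,I_D)$ up to order $q$ is the moment array of a positive measure on a fixed finite set.*

*If $q$ is odd, the entries of order $q$ need only be bounded by some $H\ge1$. The measure is then finitely supported in a ball of radius $CH$.*

*Proof.* The product Gauss rule with $q+1$ nodes per axis has positive weights and the Gaussian moments. No nonzero polynomial of degree at most $q$ vanishes on its nodes. The linear map from weights to moments is therefore onto, which proves the first claim.

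The tensors $y^{\otimes q}$ span the symmetric tensors, and $(-y)^{\otimes q}=-y^{\otimes q}$ for odd $q$. Hence the discrepancy of order $q$ is matched by a positive measure of mass $O(H/(rH)^q)$ on finitely many points of norm $rH$. Its lower moments are $O(1/r)$. Fix a large $r$, subtract the moments of this measure, and apply the first claim. ∎

**Lemma A.2.** *There is $C=C(m)$ such that, for large $N$, some random vector in $[-C,C]^N$ has the same moments up to order $m$ as the uniform law on the sphere of radius $\sqrt N$.*

*Proof.* Let $Z\sim N(0,I_N)$ and $S=\|Z\|^2/N$, so that $\Xi=Z/\sqrt S$ is uniform on that sphere. Put $\mu_j=\mathrm EZ_1^{2j}$ and $p_j(y)=N^{-1/2}\sum_i(y_i^{2j}-\mu_j)$. Then $p_1(\Xi)=0$ and

$$p_j(\Xi)=S^{-j}\{p_j(Z)-\mu_j\sqrt N(S^j-1)\}.$$

So $(p_2,\dots,p_m)(\Xi)$ converges in law to a Gaussian vector with the covariance of $(Z_1^{2j}-j\mu_jZ_1^2)_{j=2}^m$, which is nonsingular. Each fixed moment of each factor in the display is bounded for large $N$, so all moments converge too. By Lemma A.1 and a linear change of variables, the moments up to order $m$ are those of a law on a fixed finite set $F$.

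Every point of $F$ equals $(p_2,\dots,p_m)(y)$ for some $y\in[0,C]^N$ with $p_1(y)=0$. To see this, take the $m$-point Gauss rule for $Z_1^2$, with nodes $x_i>0$ and weights $w_i$. Choose integers $N_i=Nw_i+O(1)$ summing to $N$, and give $N_i$ coordinates of $y$ the value $\sqrt{x_i'}$. The required equations have the form

$$\sum_i(N_i/N)(x_i')^j=\mu_j+O(N^{-1/2}),\qquad1\le j\le m.$$

The limiting Jacobian $(jw_ix_i^{j-1})$ is invertible, so the implicit function theorem gives a solution near $(x_i)$.

Draw a point of $F$ from the law above, and apply uniform random signs and a uniform permutation to the associated $y$. Averaging a monomial of degree at most $m$ over signs and permutations gives a polynomial of degree at most $m$ in $p_1,\dots,p_m$. Its expectation thus agrees with that for $\Xi$. ∎

**Lemma A.3.** *Let $G\in C_c^\infty(\mathbb R^d)$ be real, even and nonzero, and let $\eta>0$ be small. There are finitely many reals $a_i$ and real functions $\phi_i\in C_c^\infty$, each supported in a cube of a common side $s$, such that $P_i(\omega)=\phi_i(\omega)^2+\phi_i(-\omega)^2$ satisfy*

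$$\sum_iP_i\le1-\eta/4,\qquad\sum_ia_iP_i=G,\qquad2s^d\sum_ia_i^2=(1+O(\eta))\int G^2 .$$

*Proof.* Take a smooth even $\upsilon$, supported in the centred cube of side $1+\eta$, with $\sum_{j\in\mathbb Z^d}\upsilon(\cdot-j)^2=1$. For a small $r>0$, put

$$s=(1+\eta)r,\qquad\omega_j=r\{j+(\tfrac12,\dots,\tfrac12)\},\qquad\upsilon_j=\upsilon((\cdot-\omega_j)/r).$$

Choose $\epsilon=Cr$ so that $|G-G(\omega_j)|\le\epsilon/2$ on the support of $\upsilon_j$. For each $j$ with $j_1\ge0$ for which this support meets that of $G$, use the two pairs $(\phi,a)$ given by

$$\Big(\sqrt{1-\eta}\,\upsilon_j,\ \frac{G(\omega_j)-\epsilon}{1-\eta}\Big),\qquad\Big(\upsilon_j\sqrt{\eta\,\frac{G-G(\omega_j)+\epsilon}{2\epsilon}},\ \frac{2\epsilon}\eta\Big).$$

For these two pairs, $\sum\phi^2\le(1-\eta/4)\upsilon_j^2$ and $\sum a\phi^2=G\upsilon_j^2$. Reflection supplies the indices with $j_1<0$. As $r\to0$, $2s^d\sum a_i^2$ tends to $(1+\eta)^d(1-\eta)^{-2}\int G^2$. ∎

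### A.2. From a moment problem to point processes

Let $\tau_n$ be bounded away from zero. Call a sequence of triples $(\pi_{-1},\pi_0,\pi_1)$ *admissible* if:

- each $\pi_t$ is a finitely supported positive measure on $[-C\tau_n,C\tau_n]$;
- the moments of $z-t\tau_n$ under $\pi_t$, up to order $2\kappa$, converge to those of $N(0,1)$.

Define

$$\mathcal B(w)=\inf_{y(\cdot)}\Big\{\frac12\int(y-1)^2d\pi_1+\frac12\int(y+1)^2d\pi_{-1}+w\int y^2d\pi_0\Big\}.$$

**Proposition A.4.** *Assume [H1], [H3], $L\to\infty$ and $L=O(L_n^\star)$. For every small $\eta>0$ and large $n$, there are numbers $\Delta_n,\tau_n$ with*

$$|\Delta_n|=(1+O(\eta))(b_n+s_n),\qquad\tau_n=(1+O(\eta))\,s_n/\sigma_n,$$

*such that, for all admissible triples, all $0\le w_n=O(n^\kappa)$ and all $T_n$,*

$$R(T_n)+w_nR_0(T_n)\ge(1-\eta)\Delta_n^2\{\mathcal B(w_n)-o(1)\}.\tag{A.1}$$

*Proof.* We construct three processes, indexed by $t\in\{-1,0,1\}$. After $\eta$, we fix the functions in Step 1, then a small $\varepsilon$, then a large $\ell$. Finally we let $n\to\infty$.

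*Step 1: a frame for the perturbation.* Integration in polar coordinates gives

$$\int\|z\|^\alpha k=\frac d{2\alpha}\|k\|^2,\qquad\int k=\Big(1+\frac d{2\alpha}\Big)\|k\|^2.\tag{A.2}$$

Fix an even Schwartz probability density $\psi$ whose Fourier transform is supported in $(-1/4,1/4)^d$. Let $\tilde k$ be the convolution of $k$ with a rescaled copy of $\psi$. Take this copy so concentrated that $\int\|z\|^\alpha\tilde k$ and $\|\tilde k\|^2$ are within factors $1\pm\eta$ of their values for $k$. Put

$$\beta=\frac{(1-\eta)ML^{-\alpha}}{\int\|z\|^\alpha k}=\frac{(1-\eta)s_n}{|K|\,\|k\|^2},\qquad\gamma_0(z)=\beta L^{-d}\tilde k(z/L).$$

Apply Lemma A.3 to the Fourier transform of $\tilde k$. For each $i$ and each centre $y\in(L/s)\mathbb Z^d$, define two *frame functions* $\chi$ as the real and imaginary parts of

$$x\mapsto\sqrt2\,(L/s)^{d/2}\int\phi_i(L\omega)e^{2\pi\mathrm i\omega\cdot(x-y)}d\omega,$$

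and put $a_\chi=a_i$. Each is $L^{-d/2}$ times one of finitely many Schwartz functions of $(x-y)/L$. Parseval's identity on a cube of side $s/L$ gives

$$\sum_\chi\chi(x)\chi(x')=\int\sum_iP_i(L\omega)e^{2\pi\mathrm i\omega\cdot(x-x')}d\omega,\qquad\beta\sum_\chi a_\chi\chi(x)\chi(x')=\gamma_0(x-x').\tag{A.3}$$

*Step 2: coefficients with Gaussian moments.* Tile $\mathbb R^d$ by boxes of side $\varepsilon n^{1/d}$. Let $\rho_\chi$ be the intensity at the midpoint of the box containing the centre of $\chi$, and put

$$\mu_{t,\chi}=(1-2\eta)/\rho_\chi+t\beta a_\chi .$$

We construct uniformly bounded variables $\xi_\chi$ whose joint moments up to order $m$ are those of independent $N(0,\mu_{t,\chi})$ variables.

Call a box *near* if its distance to $W_n$ is at most $\varepsilon n^{1/d}$. In all other boxes, take independent variables distributed according to scaled Gauss rules.

In the near boxes, group the frame functions by box and by index $i$. For fixed $\varepsilon$, the number $D$ of groups is fixed. Group $j$ has size $N_j\sim2s^d\varepsilon^dn/L^d$ and a common variance $\mu_{t,j}$. Let $\mu_t=(\mu_{t,j})_j$ and $\Sigma=\operatorname{diag}(2\mu_{0,j}^2/N_j)$. Define $\tau_n>0$ and a unit vector $e$ by

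$$\mu_t-\mu_0=t\tau_n\Sigma^{1/2}e .$$

For small $\varepsilon$, Lemma A.3 and a Riemann sum for $J=\int_W\rho_0^2$ yield

$$\tau_n^2=(1+O(\eta))\frac{\beta^2nJ\|k\|^2}{2L^d}=(1+O(\eta))\frac{s_n^2}{\sigma_n^2}.$$

Let $S^*$ have independent coordinates, the $j$th being $\mu_{t,j}/N_j$ times a chi-squared variable with $N_j$ degrees of freedom. All moments of $V^*=\Sigma^{-1/2}(S^*-\mu_t)$ tend to those of $N(0,I_D)$.

Let $V^\perp$ be a bounded random vector in $e^\perp$ with standard Gaussian moments on that subspace up to order $2\kappa$. Let $\tilde\pi_t$ be the image of $\pi_t\otimes\operatorname{law}(V^\perp)$ under $(z,V^\perp)\mapsto(z-t\tau_n)e+V^\perp$. By admissibility, the array

$$\eta^{-1}\{\text{moments of }V^*-(1-\eta)\,\text{moments of }\tilde\pi_t\}$$

tends to the Gaussian array up to order $2\kappa$, and is $O(\tau_n)$ at order $2\kappa+1$. Lemma A.1 represents it by a positive measure $\nu_t$ on a ball of radius $O(\tau_n)$.

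Draw $V$ from the probability measure $(1-\eta)\tilde\pi_t+\eta\nu_t$, and set $S=\mu_t+\Sigma^{1/2}V$. Then $S=\mu_0+O(\beta)$, so its coordinates are positive and bounded. Moreover, $S$ has the moments of $S^*$ up to order $2\kappa+1\ge\lfloor m/2\rfloor$.

Give group $j$ the coefficients $\sqrt{S_j}\,\Xi_j$, where the $\Xi_j$ are independent vectors from Lemma A.2. A monomial of degree at most $m$ with an odd exponent has mean zero. Any other such monomial involves a moment of $S$ of order at most $\lfloor m/2\rfloor$. The polar decomposition of a Gaussian vector now shows that the coefficients have the required moments.

The purpose of this construction is that, on the component $\tilde\pi_t$,

$$S=\mu_0+\Sigma^{1/2}(ze+V^\perp).\tag{A.4}$$

Given $z$, this law does not depend on $t$.

*Step 3: a bounded lattice field.* For $x\in\Lambda=\ell\mathbb Z^d$, put $\psi_x(u)=\psi((u-x)/\ell)$ and $\lambda_x=\int\psi_x\rho$. Poisson summation gives $\sum_x\psi_x=1$. Also $\lambda_x=\ell^d\{\rho(x)+o(1)\}$, uniformly in $x$. Set

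$$Z'_x=\sum_\chi\xi_\chi\chi(x),$$

so that $|Z'_x|\le CL^{-d/2}$. We add an independent field $Z''$, whose law is free of $t$, with covariance

$$\Gamma(x,x')=\frac{1-\eta}{\lambda_x}\mathbf 1\{x=x'\}-\sum_\chi\mu_{0,\chi}\chi(x)\chi(x').$$

To construct it, let $H$ be the convolution matrix on $\Lambda$ with symbol $\{1-\sum_iP_i(L\omega)\}^{1/2}$. Since $(1-\sum_iP_i)^{1/2}-1\in C_c^\infty$, its absolute row sums are bounded independently of $\ell$ for large $L$. By (A.3), $H^2=I-\ell^d\sum_\chi\chi\otimes\chi$. Therefore

$$\ell^d\sqrt{\rho(x)\rho(x')}\,\Gamma(x,x')=\{(1-2\eta)H^2+\eta I+F\}(x,x'),$$

where $F$ is the sum of a diagonal matrix with entries $o(1)$ and the matrix

$$(1-2\eta)\ell^d\sum_\chi\Big\{1-\frac{\sqrt{\rho(x)\rho(x')}}{\rho_\chi}\Big\}\chi(x)\chi(x').$$

For $\chi$ centred at $y$, the expression in braces is $O(\varepsilon+(\|x-y\|+\|x'-y\|)/n^{1/d})$. The absolute row sums of $F$ are thus at most $C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$ and $\ell$.

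Choose $\varepsilon$ so that these sums are eventually at most $\eta/2$. The binomial series then defines a symmetric square root of $\eta I+F$ with absolute row sums at most $2$. Put

$$Z''_x=\{\ell^d\rho(x)\}^{-1/2}\big\{\sqrt{1-2\eta}\,H\zeta+(\eta I+F)^{1/2}\zeta'\big\}_x,$$

where $\zeta,\zeta'$ have independent entries drawn from the $(m+1)$-point Gauss rule for $N(0,1)$. Then $|Z''_x|\le C\ell^{-d/2}$.

All these series converge absolutely and uniformly. By (A.3), $Z=Z'+Z''$ has, up to order $m$, the moments of a centred Gaussian field with covariance

$$\frac{1-\eta}{\lambda_x}\mathbf 1\{x=x'\}+t\gamma_0(x-x').\tag{A.5}$$

*Step 4: the points.* Given $(Z',Z'')$, we choose independent counts $N_x$ with factorial moments

$$\mathrm E\{(N_x)_j\mid Z',Z''\}=\partial_y^j\exp\{\lambda_x(1+Z_x)y-(1-\eta)\lambda_xy^2/2\}\big|_{y=0},\qquad j\le m.\tag{A.6}$$

Such counts exist. The corresponding ordinary cumulants are $\lambda_x(1+Z_x)$, then $\lambda_x(\eta+Z_x)$, and then $O(\lambda_x)$. After centring at $\lambda_x(1+Z''_x)$ and dividing by $\sqrt{\eta\lambda_x}$, the moments are arbitrarily close to those of $N(0,1)$ if first $\ell$ and then $n$ is large.

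Use the support points $\lfloor\lambda_x(1+Z''_x)+\sqrt{\eta\lambda_x}\,y_i\rfloor$, where $y_i$ are the $m+1$ Gauss nodes. These are distinct positive integers. The Vandermonde system for their probabilities has a solution close to the Gauss weights, hence positive. The counts are bounded. Given $Z''_x$, their probabilities are polynomials in $Z'_x$ with bounded coefficients.

Each site $x$ now emits $N_x$ independent points with density $\psi_x\rho/\lambda_x$. Their union is a simple, locally finite point process. Call its law $\mathrm P_t$.

*Step 5: product densities.* By (A.6), a joint factorial moment of the counts of order $j\le m$ is the expectation of a polynomial of degree $j$ in $Z$. It may therefore be computed as if $Z$ were Gaussian. The diagonal part of (A.5) cancels the quadratic term in (A.6). The factorial moments are thus the derivatives at zero of

$$\exp\Big\{\sum_x\lambda_xy_x+\frac t2\sum_{x,x'}\lambda_x\lambda_{x'}\gamma_0(x-x')y_xy_{x'}\Big\}.$$

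Multiply the derivative indexed by $x_1,\dots,x_j$ by $\prod_i\psi_{x_i}(u_i)\rho(u_i)/\lambda_{x_i}$, and sum over the sites. This gives

$$\rho_j(u_1,\dots,u_j)=\prod_i\rho(u_i)\sum_{\mathcal M}\prod_{\{i,i'\}\in\mathcal M}t\gamma(u_i-u_{i'}),\tag{A.7}$$

where $\mathcal M$ runs over the partial matchings of $\{1,\dots,j\}$ and

$$\gamma(u-v)=\sum_{x,x'}\gamma_0(x-x')\psi_x(u)\psi_{x'}(v)=(\gamma_0*\psi^{(\ell)}*\psi^{(\ell)})(u-v),\qquad\psi^{(\ell)}=\ell^{-d}\psi(\cdot/\ell).$$

The second equality is Poisson summation. For large $L$, the summand has Fourier support inside $(-1/\ell,1/\ell)^d$ in each variable.

Hence $g=1+t\gamma$ and $Q_3=\dots=Q_m=0$. Furthermore,

$$\gamma\ge0,\qquad\int\gamma=\beta\int k\to0,\qquad\int\|z\|^\alpha\gamma\le(1-\eta^2+o(1))M.$$

So $\mathrm P_{\pm1}\in\mathcal P$ and $\mathrm P_0\in\mathcal P_0$. By (1), the target under $\mathrm P_t$ is $c_n^0+t\Delta_n$, where $\Delta_n=\int K_n\gamma$. Continuity of translations in $L^1$ gives $K_n(z)\to K$ when $\|z\|=o(n^{1/d})$. Thus $\Delta_n\sim K\beta\int k$, and (A.2) gives the stated size of $\Delta_n$.

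*Step 6: the risk.* Let $\Pi_{z,t}$ be the law of $\mathbf X\cap W_n$ when $S$ is given by (A.4). Under $\mathrm P_t$, the law of the data dominates $(1-\eta)\int\Pi_{z,t}\,\pi_t(dz)$.

Now $\Pi_{z,t}$ depends on $t$ only through the coefficients outside the near boxes. The ratio $n^{1/d}/L$ grows at least as a positive power of $n$. By Schwartz decay, these coefficients change $Z'_x$ by $O(n^{-j})$, for every $j$, at the $O(n)$ sites within distance $\varepsilon n^{1/d}/2$ of $W_n$. By Step 4, the counts at these sites can be coupled to agree, except with probability smaller than any power of $1/n$. The same bound holds for the probability that another site emits a point into $W_n$. Hence, uniformly in $z$,

$$\|\Pi_{z,t}-\Pi_{z,0}\|_{\mathrm{TV}}=O(n^{-\kappa-1}).$$

Truncating $(T_n-c_n^0)/\Delta_n$ to $[-1,1]$ increases none of the three risks. Let $y(z)$ be the mean of the truncated variable under $\Pi_{z,0}$. Jensen's inequality gives

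$$\mathrm E_t(T_n-c_n)^2\ge(1-\eta)\Delta_n^2\Big\{\int(y-t)^2d\pi_t-O(n^{-\kappa-1})\Big\}.$$

Summing over $t=-1,0,1$ with weights $\frac12,w_n,\frac12$ proves (A.1). ∎

### A.3. Lower bounds in Theorem 1

We exhibit $w_n\ge0$, with $w_nr_{0,n}=O(r_{1,n})$, such that

$$R(T_n)+w_nR_0(T_n)\ge(1-o(1))(r_{1,n}+w_nr_{0,n}).$$

Part (i) follows by subtraction.

*Case $m\le7$.* Take $1+w_n=b_ns_n/\sigma_n^2=(L_n^\star/L)^{2\alpha+d}$, and put $q=(1+\tau_n^2)^{1/2}$. For $t=\pm1$, let $\pi_t$ give mass $(1+t\tau_n/q)/2$ to $q$ and the remaining mass to $-q$. Let $\pi_0$ give mass $1/(2q^2)$ to each of $\pm q$ and the remaining mass to $0$.

Each $\pi_t$ has mean $t\tau_n$ and variance one, so the triple is admissible. Minimizing separately at the three points gives

$$\mathcal B(w_n)=\frac{1+w_n}{1+w_n+\tau_n^2}.$$

Up to a factor $1+O(\eta)$, the right side of (A.1) is therefore $b_n(b_n+s_n)=r_{1,n}+w_nr_{0,n}$. Let $\eta\to0$. For $L=L_n^\star$, we have $w_n=0$ and $r_{1,n}=C_\star n^{-2\alpha/(2\alpha+d)}$. This gives the lower bound in (iii).

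*Case $m\ge8$.* Here $\tau_n\to\infty$. Let $\mathsf G_j$ denote the $j$-point Gauss rule for $N(0,1)$. Let $\pi_{\pm1}$ be the translates of $\mathsf G_{\kappa+1}$ by $\pm\tau_n$, and put

$$\pi_0=\mathsf G_\kappa+\frac{\kappa!}{2\tau_n^{2\kappa}}(\pi_1+\pi_{-1}).$$

The second term contributes $o(1)$ to the moments of order below $2\kappa$. At order $2\kappa$, it contributes the missing $\kappa!+o(1)$. The triple is thus admissible, and pointwise minimization gives

$$\mathcal B(w_n)\ge\frac{q_n}{1+q_n},\qquad q_n=\frac{\kappa!\,w_n}{\tau_n^{2\kappa}}.$$

Define the constant $q>0$ by $1+q=\kappa(b_n+s_n)/s_n$, and take $w_n=q(s_n/\sigma_n)^{2\kappa}/\kappa!$. Up to a factor $1+O(\eta)$, the right side of (A.1) is at least

$$(b_n+s_n)^2\frac q{1+q}=\Big(b_n+s_n-\frac{s_n}\kappa\Big)^2+q\frac{s_n^2}{\kappa^2}=r_{1,n}-\sigma_n^2+w_nr_{0,n}.$$

Since $\sigma_n^2=o(r_{1,n})$, letting $\eta\to0$ completes the proof. ∎

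### A.4. Lower bounds in Theorem 2

Fix a small $\eta$, and define $L$ by $nL^{-2\alpha-d}=(1+w_n)^{1/\kappa}$. Carry out the construction of Proposition A.4 at the constant intensity $\rho_+$, for which $F=0$, with the following changes.

Alter $L$ by $O(1)$ so that $L/s$ is a multiple of $\ell$. Use boxes whose side is a multiple of $L/s$ and is asymptotic to $3(\operatorname{diam}W+2)n^{1/d}$. Apply the grouped construction of Step 2 independently in every box. For each box, $\tau_n^2\asymp\beta^2n/L^d\asymp(1+w_n)^{1/\kappa}$.

The resulting laws are periodic. A uniform shift makes them stationary and leaves (A.7) unchanged. Thin them with retention probability $\rho(u)/\rho_+$, which preserves $g$ and the vanishing of $Q_3,\dots,Q_m$. By [H3′] and $\gamma\ge0$, we have $\Delta_n=\int K_n\gamma\ge cL^{-\alpha}$.

With probability bounded below, $W_n$ lies in a single box, at distance at least $n^{1/d}$ from its boundary. Conditionally on such a shift, Step 6 applies with this box as the only near box. Hence (A.1) holds up to a constant factor.

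Keep $\pi_{\pm1}$ as in the second case of A.3. For a small constant $c'>0$, Lemma A.1 completes $c'\tau_n^{-2\kappa}\pi_1$ to a measure $\pi_0$ with Gaussian moments up to order $2\kappa$. Then $\mathcal B(1+w_n)$ is bounded away from zero. Since $R\ge R_0$,

$$2(R+w_nR_0)\ge R+(1+w_n)R_0\ge cL^{-2\alpha},$$

which proves (2).

For (ii), let $L_n\to\infty$, and note that $r_{0,n}\asymp(L_n^d/n)^\kappa L_n^{2\alpha(\kappa-1)}$. If $R_0(T_n)=O(r_{0,n})$, then (2) with $w_n=(\epsilon nL_n^{-2\alpha-d})^\kappa$ gives

$$R(T_n)\ge\{c\,\epsilon^{2\alpha/(2\alpha+d)}-C\epsilon^\kappa\}L_n^{-2\alpha}.$$

The coefficient is positive for small $\epsilon$. This argument needs no upper bound on $L_n$. ∎

### A.5. Upper bounds

Here $L\to\infty$ and $L^d=o(n)$. Write $U=U_{\theta^\star}$, $Y=Y_n(\theta^\star)$ and $\hat Y=Y_n(\hat\theta)$. Eventually $J_n(z;\theta)\ge\rho_-^2/2$ for $\|z\|\le L$. Thus $A_\theta$ and its $\theta$-derivatives up to order $p+1$ are bounded.

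*Bias.* We have $\mathrm EY=\int k(z/L)K_n(z)\{g(z)-1\}dz$ and $0\le1-k(z/L)\le\min(1,\|z/L\|^\alpha)$. So the bias of $Y$ for the integral in (1) is $O(L^{-\alpha})$.

Under [H3], split the integral at $\|z\|=(Ln^{1/d})^{1/2}$. Inside this radius, $K_n=K+o(1)$, and the outside contributes $o(L^{-\alpha})$. The absolute bias is then at most $(1+o(1))b_n$.

*Variance.* Expand $U(A)^2$ according to whether the two factors share two, one or no points. The Campbell formulas give

$$\begin{aligned}\operatorname{Var}U(A)={}&2\int A(u,v)^2\{\rho(u)\rho(v)+Q_2(u,v)\}\\&+4\int A(u,v)A(u,v')\{\rho(u)Q_2(v,v')+Q_3(u,v,v')\}\\&+\int A(u,v)A(u',v')\{2Q_2(u,u')Q_2(v,v')+Q_4(u,v,u',v')\}.\end{aligned}\tag{A.8}$$

The operator with kernel $\sqrt{\rho(u)}\{g(v-u)-1\}\sqrt{\rho(v)}$ has norm at most $\rho_+\delta$ on $L^2$. Therefore

$$\operatorname{Var}U(A)\le2(1+\rho_+\delta)^2\iint A^2\rho\rho+Cn\|A\|_\infty^2 .$$

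It follows that $\operatorname{Var}Y=O(L^d/n)$. Under [H3], $\operatorname{Var}Y\le(1+o(1))(1+\rho_+\delta)^2\sigma_n^2$, and $\operatorname{Var}Y\sim\sigma_n^2$ on $\mathcal P_0$.

*Higher moments on $\mathcal P_0$.* Moments of $U(A)$ up to order $2\kappa$ involve product densities up to order $4\kappa\le m$. They may therefore be computed for a Poisson process.

For that process, we use the diagram formula (Last et al., 2014). The $j$th cumulant of $U(A)$ is a sum over partitions of the $2j$ arguments of $A^{\otimes j}$. The partitions have no singleton, never join the two arguments of one factor, and connect all the factors. Each term integrates $A^{\otimes j}$ against $\rho$, with one variable per block.

There are at most $j$ blocks. If $A$ is bounded and vanishes for $\|u-v\|>L$, the cumulant is therefore $O(nL^{d(j-1)})$. Consequently $\|U(A)\|_{2\kappa}=O(\sqrt{nL^d})$. Under [H3], the moments of $Y/\sigma_n$ up to order $2\kappa$ converge to those of $N(0,1)$.

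*Estimation of $\theta$.* Let $r=2$ on $\mathcal P$ and $r=2\kappa$ on $\mathcal P_0$. The event $\mathcal E=\{\|\hat\theta-\theta^\star\|\le n^{-1/4}\}$ fails with probability $O(1/n)$. Since $\hat c_n$ is bounded, its complement contributes $O(1/n)$ to either risk. Also $\|c_n^0(\hat\theta)-c_n^0\|_2=O(n^{-1/2})$.

Put $D_\theta=\rho(\cdot;\theta)-\rho$ and $\mathcal L(q)=\sum_{\mathbf X\cap W_n}q-\int_{W_n}q\rho$. Viewing $A_\theta$ also as an integral operator, we have

$$nY_n(\theta)=U(A_\theta)-2\mathcal L(A_\theta D_\theta)+\iint A_\theta(u,v)D_\theta(u)D_\theta(v)\,du\,dv .$$

The cumulant bounds give $\|\mathcal L(q)\|_{2r}\le C\sqrt n\|q\|_\infty$. Write $D_\theta=(\theta-\theta^\star)\cdot\tilde D_\theta$, where $\tilde D_\theta$ has bounded derivatives up to order $p$. The Sobolev inequality $\sup_\Theta|F|\le C\sum_{|j|\le p}\int_\Theta|\partial^jF|$ and Minkowski's inequality then give

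$$\Big\|\sup_\theta\big|\nabla_\theta\{U(A_\theta)-\mathrm EU(A_\theta)\}\big|\Big\|_r=O(\sqrt{nL^d}),\qquad\Big\|\sup_\theta|\mathcal L(A_\theta\tilde D_\theta)|\Big\|_{2r}=O(L^d\sqrt n).$$

The function $\theta\mapsto\mathrm EU(A_\theta)/n$ is uniformly Lipschitz. By [H2] and Hölder's inequality,

$$\|(\hat Y-Y)\mathbf 1_{\mathcal E}\|_r=O\big(n^{-1/2}+n^{-1/4}\sqrt{L^d/n}+L^d/n\big)=o(\sigma_n).\tag{A.9}$$

On $\mathcal E$, the estimated $s_n$ and $\sigma_n$ are within factors $1+o(1)$ of the true values.

*Conclusion.* The zeros of $\mathrm{He}_\kappa$ lie in $[-z_\kappa,z_\kappa]$. The definition of $\Phi$ therefore gives

$$|y-\Phi(y)|\le\Big(1-\frac1\kappa\Big)s_n+z_\kappa\sigma_n,\qquad|\Phi(y)|\le\frac{\sigma_n^\kappa\,|\mathrm{He}_\kappa(y/\sigma_n)|}{\kappa s_n^{\kappa-1}}.$$

Combine the first inequality with (A.9) and the bias and variance bounds. This gives $R(\hat c_n)=O(L^{-2\alpha}+L^d/n)$. Under the hypotheses of Theorem 1, it gives the stated constant, because either $\Phi$ is the identity or $\sigma_n=o(b_n)$.

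On $\mathcal P_0$, the second inequality and (A.9) give

$$\|\hat c_n-c_n\|_2\le\frac{\sigma_n^\kappa}{\kappa s_n^{\kappa-1}}\big\{\|\mathrm{He}_\kappa(Y/\sigma_n)\|_2+o(1)\big\}+O(n^{-1/2}).$$

The norm on the right is bounded, and it tends to $\sqrt{\kappa!}$ under [H3]. This completes the proofs of Theorems 1 and 2. ∎

### A.6. Proof of Corollary 3

For $m\ge8$, part (a) is Theorem 2(ii) with $L^{d\kappa+2\alpha(\kappa-1)}=n^{\kappa-1}$.

Let $m\le7$, and suppose that $R(T_n)\to0$, possibly along a subsequence. Choose $\epsilon_n\to0$ so slowly that $R(T_n)=o(\epsilon_n^{2\alpha/(2\alpha+d)})$. Then (2) with $w_n=n\epsilon_n$ gives

$$nR_0(T_n)\ge c\,\epsilon_n^{-d/(2\alpha+d)}\to\infty .$$

This proves the lower bound in (a). The estimator $c_n^0(\hat\theta)$ attains the order one.

In (b), it follows that $L=\{nR_0(T_n)\}^{1/d}\to\infty$ and $L^d=o(n)$. The bounds of A.5 apply to the indicator kernel for every $\alpha$, and give $R(\tilde c_n)=O(L^{-2\alpha}+L^d/n)$. Finally, $R(T_n)\ge R_0(T_n)=L^d/n$, while the last display of A.4 gives $R(T_n)\ge cL^{-2\alpha}$. ∎

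## References

Akhiezer, N.I., 1965. *The Classical Moment Problem*. Oliver and Boyd.

Baddeley, A.J., Silverman, B.W., 1984. A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics* 40, 1089–1093.

Benjamini, I., Gurel-Gurevich, O., Peled, R., 2012. On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Coeurjolly, J.-F., Guan, Y., 2014. Covariance of empirical functionals for inhomogeneous spatial point processes when the intensity has a parametric form. *J. Statist. Plann. Inference* 155, 79–92.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.

Guan, Y., Loh, J.M., 2007. A thinned block bootstrap variance estimation procedure for inhomogeneous spatial point patterns. *J. Amer. Statist. Assoc.* 102, 1377–1386.

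Heinrich, L., Prokešová, M., 2010. On estimating the asymptotic variance of stationary point processes. *Methodol. Comput. Appl. Probab.* 12, 451–471.

Hodges, J.L., Lehmann, E.L., 1950. Some problems in minimax point estimation. *Ann. Math. Statist.* 21, 182–197.

Last, G., Penrose, M.D., Schulte, M., Thäle, C., 2014. Moments and central limit theorems for some multivariate Poisson functionals. *Adv. Appl. Probab.* 46, 348–364.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 824–835.

Mastrilli, G., 2025. Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Parzen, E., 1957. On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* 28, 329–348.

Politis, D.N., 2003. Adaptive bandwidth choice. *J. Nonparametr. Stat.* 15, 517–533.

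Sacks, J., Strawderman, W., 1982. Improvements on linear minimax estimates. In: *Statistical Decision Theory and Related Topics III*, vol. 2. Academic Press, 287–304.
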